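# Online Scheduling of Large Distributed Machine Learning Jobs: Logarithmic Ratios and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Liu, Wu, Ji and Bentley gave an online scheduler for parameter-server training jobs whose competitive ratio is logarithmic in a utility-range parameter $\Lambda$. Their analysis needs each whole job to be negligible compared with one machine. We give randomized schedulers that relax or remove this requirement, fix each schedule on arrival, and are always feasible. Let there be $T$ slots, $H$ machines and $R$ resource types, and let co-location speed up training by a factor of at most $\rho$. We prove three results: i) on any cluster, the ratio $O(\log\Lambda)$ holds when a job takes at most a $1/(4\log(R\log 4T))$ share of a machine; ii) on identical machines, jobs of arbitrary size admit the ratio $O(R\log\Lambda)$ if $\rho=O(1)$ or $H\ge 96\rho\log\log 4T$, and this is optimal for $\Lambda\ge R^2$; iii) when $\rho$ may be as large as $H$, there is a lower bound of $\Omega((\log\Lambda/\log\log\Lambda)^2)$, even for $R=1$.

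## 1 Introduction

A training job in a shared cluster consists of workers and parameter servers (PSs). Its size and placement may change over time, and it trains faster when all of its containers share a machine. An online scheduler must admit and place such jobs without knowing later arrivals.

Yu et al. [1] call this problem DMLRS. Their main theorem states that their algorithm PD-ORS, with a specified probability, is feasible and $\frac{6G_\delta}{\delta}\max_r(1,\ln\frac{U^r}{L})$-competitive. Here $U^r$ and $L$ are extreme resource prices, and $\delta$ and $G_\delta$ are rounding parameters. The proof treats the allocation of an entire job as a differential increment. It therefore excludes jobs that fill a machine or need several, although the simulations in [1] contain such jobs.

We ask how large jobs can be before the logarithmic guarantee is lost. Our bounds use a parameter $\Lambda$ for which $\max_rU^r/L$ is a valid choice. The randomized guarantees hold in expectation against an oblivious adversary. They need no deadline slack and no extra capacity. Our results are as follows.

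- **Arbitrary clusters.** If each job takes at most an $\eta\le1/4$ share of any machine, we obtain the ratio $O((R\log 2T)^{4\eta}\log\Lambda)$. Standard pricing needs $\eta=O(1/\log\Lambda)$ for a logarithmic ratio. Our threshold does not depend on the utilities or on $H$, and it is doubly logarithmic in $T$.

- **Arbitrary job sizes.** With $\kappa$ machine types, each having at least $96\rho\log\log 4T$ machines, we obtain $O(\kappa R\log\Lambda)$. A container may fill a machine, and a job may fill the cluster. On any number of identical machines we obtain $O(R\min\{\rho,H\}\log\Lambda)$.

- **Lower bounds.** For arbitrary job sizes on identical machines, every algorithm has ratio $\Omega(R\log(\Lambda/R))$, even with tiny containers and $\rho=1$. When $\rho$ may be as large as $H$, no logarithmic ratio is possible, even for $R=1$.

Section 2 reviews earlier work, and Section 3 gives the model. Section 4 presents the algorithms and their guarantees, and Section 5 concludes. The longer proofs are in the appendices.

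## 2 Related Work

Exponential pricing for admission control goes back to Awerbuch, Azar and Plotkin [3]; see also [4]. It gives logarithmic ratios for knapsacks with departures when items take an inverse-logarithmic share of capacity [5], [6]. Sharp constants are known for reusable servers of large capacity [7], [8]. These works prescribe the interval that a request occupies on each server. Their bounds can be independent of $T$, and we do not improve them in their own setting.

For large requests, Awerbuch et al. [10] obtain polylogarithmic ratios by randomly selecting a class of rates, durations and benefits. Nekouyan et al. [9] use online rounding for rentals from a small inventory, with values linear in duration when durations vary. Azar et al. [11] study deadline scheduling with commitment under a slack assumption. None of these models has elastic multi-machine jobs with locality-dependent speed.

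We borrow several tools. Filtering requests deterministically and then selecting among them at random follows Leonardi et al. [12]. We use the online interval coloring of Kierstead and Trotter [13], its extension to bandwidths [14], and sampling with alteration [15]. Our time partition is a Whitney decomposition, and its analysis uses the covering argument behind the Hardy–Littlewood maximal inequality. The lower bounds use hidden random bits as in [16]. Naori and Raz [17] proved a lower bound linear in the dimension for vector knapsack, using geometric perturbations similar to ours.

The closest works are [1] and its predecessor OASiS [2], which keeps workers and PSs on separate machines. Our main new step is to keep prices constant on $O(\log T)$ blocks of future time, at a constant-factor loss against an unrestricted offline schedule. To our knowledge, no logarithmic ratio was previously established for DMLRS with jobs of arbitrary size.

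## 3 System Model and Problem Formulation

We use the model of [1]. Logarithms are to base two, except for $\ln$.

**1) Cluster and Jobs.** There are slots $1,\dots,T$, $H$ machines and $R$ resource types. Machine $h$ has capacity $C_h^r>0$ for resource $r$. Job $i$ arrives in slot $a_i$ with workload $V_i>0$ and a nonnegative, non-increasing utility function $u_i$. A worker needs $\alpha_i^r$ of resource $r$, and a PS needs $\beta_i^r$. We call both *containers*. In each slot the job uses at most $F_i$ workers, with a fixed rational worker-to-PS ratio $\gamma_i$. A *unit* is the smallest group of containers with this ratio.

**2) Modes and Schedules.** A *mode* is a placement of $n\ge0$ units that respects $F_i$ and fits in the empty cluster. It is *idle* if $n=0$, and *local* if it uses exactly one machine. Its *rate*, the work done in one slot, is $n\sigma_i^{\rm in}$ if it is local and $n\sigma_i^{\rm ex}$ otherwise, where $\sigma_i^{\rm in}\ge\sigma_i^{\rm ex}>0$. This restates Eqs. (1)–(2) and Fact 1 of [1].

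A *schedule* chooses a mode in each slot from $a_i$ on, with total work at least $V_i$. It earns $u_i(\tilde t_i-a_i)$, where $\tilde t_i\le T$ is its last active slot.

**3) Problem Statement.** DMLRS asks for schedules of a subset of the jobs that jointly respect all capacities and maximize total utility. Let $\mathrm{OPT}$ be the offline optimum. Online, jobs are presented one at a time in order of arrival. Each is rejected or given an irrevocable schedule before the next is seen. An algorithm has ratio $C$ if $\mathrm{OPT}\le C\,\mathbb E[\mathrm{ALG}]$ on every fixed input. We ignore inputs with $\mathrm{OPT}=0$.

**4) Parameters.** The scheduler knows the following quantities.

| Symbol | Meaning |
|---|---|
| $u_0,\Lambda$ | Bounds with $u_0\le\mathrm{OPT}\le\Lambda u_0$ and $\Lambda\ge\max\{2,THR\}$ |
| $\eta$ | Upper bound on $F_i(\alpha_i^r+\beta_i^r/\gamma_i)/C_h^r$, when job sizes are restricted |
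| $\rho$ | Upper bound on $\sigma_i^{\rm in}/\sigma_i^{\rm ex}$ |
| $\kappa$ | Number of machine types, meaning distinct capacity vectors |
| $H_0$ | Smallest number of machines of one type |

The bounds $u_0$ and $\Lambda$ play the role of the constants $U^r$ and $L$ that PD-ORS must know.

**Fact 1.** *Suppose that each container fits on each machine and that the constants of [1] are finite and positive. Then $u_0=\min_iu_i(T-a_i)$ and $\Lambda=U/L$, where $U=\max_rU^r$, are valid choices.*

*Proof.* By the definitions in [1], job $i$ earns at most $U^r(\alpha_i^r+\beta_i^r)$ for every $r$, and $L\le u_0/(2T\sum_{h,r}C_h^r)$. Each admitted job holds a worker and a PS for at least one slot. Hence $u_0\le\mathrm{OPT}\le UT\sum_hC_h^r\le u_0U/(2L)$. Also $UC_h^r\ge u_0/2$ for all $h,r$, so $U/L\ge THR$. ∎

## 4 Online Scheduling Algorithm Design

Our schedulers have two stages. A deterministic stage selects plans that may overbook the cluster by a logarithmic factor. A randomized stage immediately admits or rejects each selected job, and it enforces the true capacities. We omit the index $i$ when discussing one job.

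### 4.1 Reformulation by Loads, Blocks and Plans

We give each mode $m$ a load $x(m)\in\mathbb R_+^{\mathcal E}$ in one of two ways.

*Vector loads.* Here $\mathcal E$ consists of the pairs $(h,r)$, and $x_{hr}(m)$ is the fraction of $C_h^r$ used. Put $\omega=1$.

*Scalar loads.* Here $|\mathcal E|=1$. The *size* of a container on a machine is the largest fraction of any resource that it uses. If that machine's type has $H'$ machines, the container's *height* is $2/H'$ times its size. The load $x(m)$ is the total height of the containers of $m$. Put $\omega=2\kappa R$.

Let $n_{\max}$ be the largest number of units in a mode, and discard jobs with $n_{\max}=0$. Let $g$ be the least total height of one unit when each container is assigned to a type on which it fits.

**Lemma 1 (Loads).**

1. *A feasible solution has total load at most $\omega$ in each coordinate and slot.*
2. *In a slot, modes of total height at most $1$ can be placed online without reducing their rates.*
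3. *A local mode has height at most $4/H_0$. An $n$-unit mode has height at least $ng$, with equality if $\kappa=1$. If $n\le n_{\max}$ and $ng\le1$, some $n$-unit mode has height $ng$.*

The proof is in Appendix A.

For a job arriving at $a$, the *age* of slot $t$ is $t-a+1$. We allow fictitious slots after $T$. A *dyadic interval* consists of $2^k$ consecutive slots starting at a multiple of $2^k$. The job's *blocks* are the maximal dyadic intervals whose length is at most their first age. They partition the slots from $a$ on.

**Fact 2.** *A block $I$ with first age $j$ satisfies $j/3<|I|\le j$, so its ages lie in $[j,2j)$. At most $D=1+\lfloor\log_{4/3}T\rfloor$ blocks meet $[a,T]$. Each block lies inside one block of any earlier job.*

*Proof.* The dyadic parent of $I$ starts at age at least $j-|I|$ and violates the length condition. Thus $2|I|>j-|I|$. First ages therefore grow by factors above $4/3$. An interval that meets the length condition also meets it for any earlier arrival. ∎

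A *plan* describes a way to finish the job within a *window* of ages $1,\dots,W$, where $W\le T-a+1$. Its *value* is $u(W-1)$. It also has a finitely supported *reservation* $y_e(t)\in[0,1]$ that is constant on each of the job's blocks. At prices $p$, its *cost* is $\sum_{e,t}p_e(t)y_e(t)$. Every plan can be executed in the empty cluster, so its value is at most $\mathrm{OPT}$.

### 4.2 A Primal-Dual Framework for Selecting Plans

The framework takes a family of plans and a parameter $\chi\ge1$.

---

**Algorithm 1: Plan Selection.**

**Initialization:**

1. Set $A=0$. Set every price to $p_0=u_0/(4\chi\omega T|\mathcal E|)$.

**Main Loop** (on the arrival of job $i$):

2. If $A\ge\Lambda u_0$, reject the job. Otherwise find a plan maximizing value minus cost. Reject the job if no plan makes this difference positive.
3. Select the plan and add its value to $A$. Update $p_e(t)\leftarrow p_e(t)(1+y_e(t))$ for all $e,t$.
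4. Pass the plan to the rounding algorithm.

---

The selected plans do not depend on the outcome of the rounding. Define
$$B=\left\lceil\log(1+8\chi\omega T|\mathcal E|\Lambda)\right\rceil .$$

### 4.3 Constructing and Rounding the Plans

**1) Segment Plans.** Fix a set $\mathcal M$ of allowed modes, including the idle mode. Suppose that each of their loads has at most $S$ nonzero entries, all at most $c\le1/4$.

The *segments* of a window are the blocks contained in it, with the last one extended to age $W$. For a segment $J$, let $J^+$ be the union of the blocks that meet it. These unions are disjoint.

For each $J$, a segment plan chooses a *base mode* $b_J\in\mathcal M$, a *peak mode* $q_J\in\mathcal M$, and an integer $0\le k_J\le|J|/2$. The job will use $q_J$ in $k_J$ slots of $J$ and $b_J$ in the others. The total work must be at least $V$. The reservation on $J^+$ is
$$x(b_J)+\frac{k_J}{|J|}\,x(q_J).$$

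---

**Algorithm 2: Rounding Segment Plans.**

**Initialization:**

1. Set $\epsilon=(6SD)^{-4c}/24$. Set all counters $Z^b_e(t)$ and $Z^q_e(t)$ to zero.

**Main Loop** (for each selected plan):

2. Reject the job with probability $1-\epsilon/B$, independently of the past.
3. Reject it if $Z^b_e(t)>1/4$ for some $J$, $t\in J^+$ and $e\in\operatorname{supp}x(b_J)$.
4. Call $t\in J$ *free* if $Z^q_e(t)\le1/4$ for all $e\in\operatorname{supp}x(q_J)$. Reject the job if fewer than half of the slots of some segment are free.
5. Otherwise admit it. In each $J$, use $q_J$ in a uniformly random set of $k_J$ free slots, and $b_J$ elsewhere. Add $x(q_J)$ to $Z^q$ in the chosen slots. Add $x(b_J)$ to $Z^b$ throughout $J^+$.

---

With scalar loads, the containers are placed using Lemma 1(2).

**2) Rigid Plans.** These use scalar loads. Let $\hat\sigma$ be the job's largest rate, and put $\ell=\lceil V/\hat\sigma\rceil$. Let $m^\circ$ have minimum height among the modes of rate at least $V/\ell$. Put $\hat x=\min\{1,x(m^\circ)\}$.

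For a window with $W\ge\ell$, put $M=W-\ell+1$. The rigid plan runs $m^\circ$ for $\ell$ consecutive slots, starting at a uniformly random age in $\{\lceil M/2\rceil,\dots,M\}$. It reserves $\hat x\min\{1,2\ell/M\}$ on every block that meets the ages $\lceil M/2\rceil,\dots,W$.

We use the following theorem of Kierstead and Trotter [13]. Intervals can be colored online, with intersecting intervals colored differently, using at most $3k-2$ colors. Here $k$ is the largest number of intervals through one point, and it need not be known.

---

**Algorithm 3: Rounding Rigid Plans.**

**Initialization:**

1. Choose one label uniformly from colors $1,\dots,72B$ and levels $1,\dots,24B$.

**Main Loop** (for each selected plan):

2. Draw its start independently. This gives an interval of weight $\hat x$.
3. If $\hat x>1/4$, label the interval with a color, running [13] on all such intervals.
4. Otherwise label it with the least level $j\ge1$ for which the intervals of levels at most $j$, including this one, weigh at most $j/4$ in each of its slots.
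5. Admit the job if it has the chosen label. For a color, use $m^\circ$ directly. For a level, place it using Lemma 1(2).

---

### 4.4 Theoretical Performance Analysis

For one job, index loads and prices by age. For real $s>0$, put $\bar p_e(s)=\max_{\tau\ge s}p_e(\tau)$, which is non-increasing in $s$. A schedule with loads $x_e(\tau)$ has *charge*
$$\operatorname{ch}(x)=\sum_{e,\tau}x_e(\tau)\,\bar p_e(\tau/16).$$
A schedule ending at age $W$ is *$\chi$-covered* by a family of plans if, for all prices, some plan with window $W$ costs at most $\chi\operatorname{ch}(x)$. Prices are always positive and take finitely many values.

The next three lemmas are proved in Appendices A–C.

**Lemma 2 (Selection).** *The selected reservations sum to at most $B$ in each coordinate and slot. If a feasible solution of utility $u^*$ consists of $\chi$-covered schedules, then the final value of $A$ satisfies*
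$$u^*\le100\chi\omega A+u_0/4 .$$

**Lemma 3 (Covering).**

1. *Let $\eta\le1/4$. Use vector loads, and let $\mathcal M$ consist of the modes on at most two machines. Every schedule is $36$-covered by segment plans.*
2. *Let $H_0\ge96\rho$. Use scalar loads, and let $\mathcal M$ consist of the modes of height at most $24\rho/H_0$. Every schedule is $18$-covered by rigid plans or $198$-covered by segment plans.*
3. *If $\kappa=1$ or $\rho=1$, every schedule is $12\min\{\rho,H\}$-covered by rigid plans.*

**Lemma 4 (Rounding).** *Algorithms 2 and 3 always produce feasible solutions. Their expected utilities are at least $A/(48B(6SD)^{4c})$ and $A/(192B)$, respectively.*

We can now prove the main result.

**Theorem 5 (Competitive Ratio).** *DMLRS has randomized online schedulers that are always feasible and have the following competitive ratios:*

*(a) $O((R\log 2T)^{4\eta}\log\Lambda)$ on any cluster, if $\eta\le1/4$;*

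*(b) $O(\kappa R(\log 2T)^{96\rho/H_0}\log\Lambda)$ for arbitrary job sizes, if $H_0\ge96\rho$;*

*(c) $O(\kappa R\min\{\rho,H\}\log\Lambda)$ for arbitrary job sizes, if $\kappa=1$ or $\rho=1$.*

*Proof.* In each case take the loads, plans and $\chi$ from Lemma 3. Then $\chi=O(H)$, $\omega\le2HR$ and $|\mathcal E|\le HR$, so $B=O(\log\Lambda)$. If the covered schedules of an optimum earn at least $\mathrm{OPT}/2$, Lemma 2 gives $A\ge\mathrm{OPT}/(400\chi\omega)$.

For (a), use Algorithm 2 with $S=2R$ and $c=\eta$. For (c), use Algorithm 3. For (b), toss a fair coin before the first arrival. It chooses between Algorithm 3 and Algorithm 2 with $S=1$ and $c=24\rho/H_0$. One of these two plan families covers at least half of the optimum's utility. Lemma 4 now gives all three bounds. ∎

In particular, (a) is $O(\log\Lambda)$ when $\eta\le1/(4\log(R\log4T))$, and (b) is $O(\kappa R\log\Lambda)$ when $H_0\ge96\rho\log\log4T$.

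**Theorem 6 (Lower Bounds).** *Consider randomized online algorithms on identical machines, with arbitrary job sizes.*

1. *For all $T,H,R$ and $\Lambda\ge\max\{2,THR\}$, the ratio is at least $\frac R8(1+\lfloor\log(\Lambda/R)\rfloor)$. This holds with $\rho=1$ and arbitrarily small containers.*
2. *For arbitrarily large $\Lambda$, there are $T$ and $H$ such that, with $R=1$ and $\rho=H$, the ratio is $\Omega((\log\Lambda/\log\log\Lambda)^2)$.*

The proof is in Appendix D. Theorems 5 and 6 together give the following.

**Corollary 7.** *Suppose that the machines are identical, that $\Lambda\ge R^2$, and that either $\rho=O(1)$ or $H\ge96\rho\log\log4T$. For arbitrary job sizes, the optimal randomized competitive ratio is $\Theta(R\log\Lambda)$.*

**Remark 1.** Small containers alone cannot support the bound of [1]. Take $T=H=w=1$ and $f=R$ in the first construction of Appendix D. Every container has size at most $1/(2R)$. The definitions of [1], with their scaling factor $\mu=2R$, give $U/L\le16R^4$. Yet every algorithm has ratio at least $R/8$.

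**Remark 2.** Arbitrary sizes require randomization. Offer a job of value $u_0$ that fills the cluster in slot $T$. If a deterministic algorithm admits it, offer a second such job of value $\Lambda u_0$. The ratio is at least $\Lambda$.

For completeness, we also treat the small-job regime of [1]. The next bound follows from standard pricing [3], [4] with an exact scheduling subroutine (Appendix E). For comparison, the leading constant in [1] exceeds $6$ when $G_\delta>1$.

**Proposition 8.** *If $\Lambda\to\infty$ and $\eta\ln\Lambda\to0$, a deterministic, always feasible scheduler has ratio $(1+o(1))\ln(\Lambda THR)\le(2+o(1))\ln\Lambda$ on any cluster.*

**Theorem 9 (Running Time).** *The schedulers above use a number of arithmetic operations polynomial in $T$, $H$, $R$, $\log\Lambda$, the number of jobs, and the largest container count $F_i(1+1/\gamma_i)$.*

*Proof.* For each segment and unit count, only a cheapest allowed mode and a cheapest allowed local mode are needed. With vector loads, enumerate one machine for the workers and one for the PSs. With scalar loads, enumerate the local modes and run a dynamic program over machines, recording the numbers of workers and PSs placed. This also finds $n_{\max}$, $\hat\sigma$ and $m^\circ$.

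For each $W$, a second dynamic program over segments finds a cheapest segment plan. Its state records the numbers of local and non-local unit-slots, each at most $TF_i$. Proposition 8 uses the same program over slots. There is one rigid plan per window, and both rounding algorithms take polynomial time. ∎

## 5 Conclusion

We extended the logarithmic guarantee for DMLRS to much larger jobs on arbitrary clusters. Under the conditions of Corollary 7, we determined the optimal order of the ratio for jobs of any size. We also showed that a sufficiently strong locality effect rules out a logarithmic ratio.

Some cases remain open. Theorem 5 gives no bound when $\eta>1/4$, $\kappa>1$, $\rho>1$ and $H_0<96\rho$ all hold. We do not know whether the factor $\kappa$, or the factor $\log\log4T$ in the locality condition, is necessary. The constants are large, and we make no claim about empirical performance.

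## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (1) For vector loads this is the capacity constraint. For scalar loads, the container sizes on one machine sum to at most $R$. Each type therefore carries height at most $2R$.

(2) Treat each local mode as one item, whose size is the largest fraction of a resource that the whole mode uses. Treat every other container as its own item. Keep each item on its original machine type.

On a type with $H'$ machines, the items have sizes at most $1$ and total size at most $H'/2$. Pack them by First Fit into bins of size $1$. Any two used bins together hold more than $1$, so $j\ge2$ used bins hold more than $j/2$. Thus $H'$ bins suffice. Local modes stay local, so no rate decreases.

(3) In a local mode, the worker sizes sum to at most $1$, and so do the PS sizes. This gives the bound $4/H_0$. The lower bound $ng$ and the equality for $\kappa=1$ follow from the definition of $g$. For the last claim, assign the containers to the types that attain $g$ and pack them as in (2). ∎

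*Proof of Lemma 2.* Let $p^*$ be the final prices and $P$ the total cost of the selected plans at their times of selection. The update rule and the stopping rule give
$$\sum_{e,t}(p^*_e(t)-p_0)=P\le A\le2\Lambda u_0 .$$
We have $1+y\ge2^y$ on $[0,1]$. So a total reservation $z$ satisfies $p_02^z\le p_0+2\Lambda u_0$, and hence $z\le B$.

The second claim is immediate if $A\ge\Lambda u_0$. Assume otherwise, so that the stopping rule never applies. Let $x_i$ be the loads of the given feasible solution, and evaluate each charge at the prices seen by job $i$.

Fix $e$ and $\theta>p_0$, and let $Q_\theta=\{t:p^*_e(t)\ge\theta\}$. Extend each maximal interval of $Q_\theta$ by $3$ times its length to the left and $96$ times its length to the right. The union $\widehat Q_\theta$ has at most $100|Q_\theta|$ slots.

Suppose that job $i$ sees $\bar p_e(\tau/16)\ge\theta$. By Fact 2, its prices are constant on its blocks. Prices never decrease, so some block $I\subseteq Q_\theta$ contains an age at least $\tau/16$. If $I$ has first age $j$, then $j<3|I|$ and $\tau<32j<96|I|$. The slot of age $\tau$ therefore lies in $\widehat Q_\theta$.

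By Lemma 1(1), the total load in all such job-slot pairs is at most $100\omega|Q_\theta|$. For $\theta\le p_0$, use the bound $\omega T$. Integrating over $\theta$ and summing over $e$ gives
$$\sum_i\operatorname{ch}(x_i)\le\omega\,(p_0T|\mathcal E|+100P).$$

Let $\lambda_i$ be the value minus the cost of job $i$'s selected plan, or zero if it has none. Summed over all jobs, these quantities equal $A-P$. By covering and the choice of plan, job $i$ earns at most $\lambda_i+\chi\operatorname{ch}(x_i)$ in the given solution. Hence
$$u^*\le A-P+100\chi\omega P+u_0/4\le100\chi\omega A+u_0/4 .\qquad ∎$$

## Appendix B: Proof of Lemma 3

**Step 1: Segment plans.** We claim that a schedule with modes in $\mathcal M$ that ends by age $W$ yields a segment plan with window $W$ and
$$\text{cost}\le36\sum_{e,\tau}x_e(\tau)\,\bar p_e(\tau/4).\tag{1}$$

Let a segment $J$ have first age $j$. The set $J^+$ consists of at most two blocks. By Fact 2, $J^+\subseteq[j,4j)$ and $|J^+|\le9|J|$. Price each mode by $\pi(m)=\sum_e\bar p_e(j)x_e(m)$. Let $C_J$ be the total price of the schedule's modes over the slots of $J$.

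Consider nonnegative real multiplicities of the modes used in $J$. Minimize their total price, keeping the number of slots and the work unchanged. This linear program has two equality constraints, so it has an optimum that uses at most two modes.

Round the faster mode's multiplicity up and the other's down. The work does not decrease. The price rises by at most the price of one mode used in $J$, so it is now at most $2C_J$. Make the more frequent mode the base and the other the peak. If only one mode is used, take $k_J=0$. The reservation on $J^+$ costs at most
$$9\bigl(|J|\pi(b_J)+k_J\pi(q_J)\bigr)\le18\bigl((|J|-k_J)\pi(b_J)+k_J\pi(q_J)\bigr)\le36C_J .$$
Since $\bar p_e(j)\le\bar p_e(\tau/4)$ for $\tau\in J$, this proves (1).

**Step 2: Part 1.** At age $\tau$, use the prices $\bar p(\tau/4)$. Move all workers to the cheapest machine that already hosts one of them, and do the same for the PSs. The result is a mode because $\eta\le1/4$. Its price does not rise and its rate does not fall. Now apply (1) and $\bar p(\tau/4)\le\bar p(\tau/16)$.

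**Step 3: Rigid plans.** From here on, loads are scalar. Let $n_{\rm loc}$ be the largest unit count of a local mode, or zero if there is none. Put $n^*=\lceil\rho\rceil n_{\rm loc}$. Every local rate is at most $n^*\sigma^{\rm ex}$.

Call the job *wide* if $n_{\max}\ge3n^*$. In that case $\hat\sigma=n_{\max}\sigma^{\rm ex}$, and local rates are at most $\hat\sigma/3$. Call a schedule *spread* if its job is wide and its non-local modes do at least $V/2$ work.

Fix a schedule ending at age $W$. Let $X(\tau)$ be its total load over ages at most $\tau$. Let $Y(\tau)$ be the corresponding total reservation of the rigid plan with window $W$. By Fact 2, this reservation is supported on ages in $(M/4,2W)$. Its total is at most
$$2(M+\ell)\,\hat x\min\{1,2\ell/M\}\le6\hat x\ell .$$
Fix an integer $\tau>M/4$ and put $k=\min\{\tau,\ell\}$. Then $Y(\tau)\le6\hat xk$.

Let $N$ be the number of unit-slots that the schedule uses by age $16\tau$. Then $X(16\tau)\ge gN$. We claim that
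$$N\ge k,\qquad N\ge\frac{kV}{\ell\sigma^{\rm in}},\qquad\text{and, for a spread schedule,}\quad N\ge\frac{kV}{2\ell\sigma^{\rm ex}}.\tag{2}$$

If $16\tau\ge W$, the whole schedule is counted. It has at least $\ell$ active slots and does at least $V$ work, so (2) holds. Otherwise, since $V>(\ell-1)\hat\sigma$, the work done by age $16\tau$ is at least
$$V-(W-16\tau)\hat\sigma>(16\tau-M)\hat\sigma>12\tau\hat\sigma .$$
This needs at least $12\tau$ active slots. For a wide job, at most $16\tau\hat\sigma/3$ of this work is local. Since $\hat\sigma\ge V/\ell$, (2) holds again.

Put $n_{\rm ex}=\lceil V/(\ell\sigma^{\rm ex})\rceil$. If $n_{\rm ex}\le n_{\max}$, then Lemma 1(3) and $\hat x\le1$ give $\hat x\le gn_{\rm ex}$. This applies whenever the job is wide or $\rho=1$. If $\kappa=1$ and $n_{\rm ex}>n_{\max}$, we still have $\hat x\le gn_{\max}\le gn_{\rm ex}$.

By (2), $n_{\rm ex}k\le3N$ for a spread schedule, and $n_{\rm ex}k\le2\rho N$ always. Therefore
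$$Y(\tau)\le\chi X(16\tau)\tag{3}$$
holds with $\chi=18$ for a spread schedule, and with $\chi=12\rho$ if $\kappa=1$ or $\rho=1$.

For $\kappa=1$, also put $n_{\rm in}=\lceil V/(\ell\sigma^{\rm in})\rceil\le n_{\max}$. If $n_{\rm in}$ units fit on one machine, then $\hat x\le gn_{\rm in}$. If they do not, then $gn_{\rm in}>2/H$. In both cases $\hat x\le Hgn_{\rm in}$. Since $n_{\rm in}k\le2N$, (3) also holds with $\chi=12H$.

It remains to turn (3) into a cost bound. For $\theta>0$, let $\tau_\theta$ be the last age in the support of the reservation with price at least $\theta$, if there is one. Then $\bar p(\tau/16)\ge\theta$ for all $\tau\le16\tau_\theta$. Hence
$$\sum_{\tau:\,p(\tau)\ge\theta}y(\tau)\le Y(\tau_\theta)\le\chi X(16\tau_\theta)\le\chi\sum_{\tau:\,\bar p(\tau/16)\ge\theta}x(\tau).$$
Integrating over $\theta$ shows that the schedule is $\chi$-covered. This proves part 3, and part 2 for spread schedules.

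**Step 4: The other schedules in part 2.** Put $c=24\rho/H_0\le1/4$. By Lemma 1(3), all local modes belong to $\mathcal M$, and $n_{\rm loc}g\le4/H_0$. Thus $3n^*g\le c$. Replace each non-local mode with $n\le3n^*$ units by one of height $ng$. No height rises and no rate falls. If the job is not wide, (1) finishes the proof.

Suppose that the job is wide but the original schedule is not spread. Its local work exceeds $V/2$, so $n^*>0$ and $V/2<Wn^*\sigma^{\rm ex}$. Let $V'<V/2$ be the work of the slots with more than $n^*$ units, all of which are non-local. If $V'=0$, apply (1).

Otherwise $V'>n^*\sigma^{\rm ex}$. Make those slots idle. Every slot now has rate at most $n^*\sigma^{\rm ex}$. Overwrite the last
$$k'=\left\lceil\frac{V'}{2n^*\sigma^{\rm ex}}\right\rceil\le\lceil W/2\rceil$$
slots with a $3n^*$-unit mode of height $3n^*g$. Each gains at least $2n^*\sigma^{\rm ex}$ work, so the workload is met using only modes in $\mathcal M$.

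In terms of the original loads $x$, the new modes have total height
$$3n^*gk'\le4.5\,gV'/\sigma^{\rm ex}\le4.5\sum_\tau x(\tau).$$
They have ages $\tau'>W/2$, and for these $\bar p(\tau'/4)\le\bar p(\tau/16)$ for every $\tau\le W$. By (1), some segment plan costs at most $36\cdot5.5\operatorname{ch}(x)=198\operatorname{ch}(x)$. ∎

## Appendix C: Proof of Lemma 4

*Algorithm 2.* A counter increases only when it is at most $1/4$, and then by at most $c\le1/4$. The true load is at most $Z^b+Z^q\le1$. This gives feasibility, using Lemma 1(2) for scalar loads.

Fix $e$, $t$ and one of the two counters $Z$. The selected plans are fixed by the input. Given the past, job $i$ adds an amount $\Delta_i\in[0,c]$ with mean at most $2(\epsilon/B)y_{i,e}(t)$. The factor $2$ suffices for the peak counter because at least half of the segment is free on admission. By Lemma 2, these bounds sum to at most $2\epsilon$.

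Put $\xi=1/(8\epsilon)>1$. Convexity gives $\xi^{\Delta_i/c}\le1+(\xi-1)\Delta_i/c$. Taking conditional expectations in turn, at any arrival we have
$$\mathbb E[\xi^{Z/c}]\le\exp(2\epsilon\xi/c)\le3^{1/(4c)} .$$
By Markov's inequality,
$$\Pr[Z>1/4]\le(24\epsilon)^{1/(4c)}=\frac1{6SD}.$$

The base counters are constant on the current job's blocks, by Fact 2. Step 3 therefore involves at most $SD$ distinct tests, and it fails with probability at most $1/6$.

A given slot is not free with probability at most $1/(6D)$. By Markov's inequality, a given segment fails Step 4 with probability at most $1/(3D)$. So Step 4 fails with probability at most $1/3$.

Both tests are independent of the job's own coin. Every selected job is thus admitted with probability at least $\epsilon/(2B)$, and it then earns at least its plan's value.

*Algorithm 3.* Intervals of one color are disjoint. For levels, we use the argument of [13], [14]. Level 1 weighs at most $1/4$ in each slot.

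An interval of level $j\ge2$ contains a *witness* slot where, on its arrival, the lower levels weighed more than $(j-2)/4$. Consider the last level-$j$ interval that contains this witness. On its insertion, levels $1,\dots,j$ weighed at most $j/4$ there. So level $j$ weighs less than $1/2$ at every one of its witnesses.

Now take any slot $t$. Each level-$j$ interval through $t$ contains the nearest level-$j$ witness on the left of $t$ or the nearest one on the right, counting $t$ itself. Thus level $j$ weighs at most $1$ at $t$. Lemma 1(2) gives feasibility.

A plan's random interval contains a given slot with probability at most $\min\{1,2\ell/M\}$, and it lies inside the reserved blocks. The total weight in a slot is therefore a sum of independent $[0,1]$ variables with mean at most $B$. By the Chernoff bound, it exceeds $6B$ with probability at most $2^{-6B}\le1/(2T)$.

With probability at least $1/2$, then, every slot has weight at most $6B$. In that event at most $24B$ levels and $72B$ colors are used. The independently chosen label collects a $1/(96B)$ fraction of $A$ in expectation. ∎

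## Appendix D: Proof of Theorem 6

Both constructions have $w$ phases of $m$ batches each. A batch in phase $k$ has total value $2^k$. The input is truncated at an independent random point, so that phase $k$ is presented with probability $2^{1-k}$. Phase $k$ is then the last one with probability at least $2^{-k}$.

Each batch is *good* with probability $1/2$. This is decided by a fresh bit drawn after the algorithm has handled the batch. We will show that the good batches of any one phase can be scheduled together. It follows that $\mathbb E[\mathrm{OPT}]\ge wm/2$.

Fix a deterministic algorithm. On the untruncated input, let $G$ be the sum, over all batches, of the fraction of the batch's value that it earns. Then $\mathbb E[\mathrm{ALG}]=2\mathbb E[G]$. Suppose that $\mathbb E[G]\le G_0$ for every deterministic algorithm. By averaging, every randomized algorithm has ratio at least
$$\frac{wm}{4G_0}.\tag{4}$$

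**Part 1.** Let all capacities be $1$, and fix any positive integer $f$. Represent $v\in(0,1]^R$ by a job that arrives in slot $T$ and has
$$\gamma=1,\qquad F=V=fH,\qquad\alpha=\beta=\frac{v}{2f},\qquad\sigma^{\rm in}=\sigma^{\rm ex}=1 .$$
Such jobs fit together exactly when their vectors sum to at most $1$ in every coordinate. Necessity follows from total capacity. For sufficiency, put $f$ units of each job on each machine.

Take $m=R$, $w=1+\lfloor\log(\Lambda/R)\rfloor$ and $\varepsilon_k=(2R)^{k-w-1}$. Batch $r$ of phase $k$ is a single job, whose vector has:

- $1-\varepsilon_k$ in coordinate $r$;
- $2\varepsilon_k$ in each coordinate $r'<r$ for which batch $r'$ of this phase was not good;
- $\varepsilon_k/R$ in every other coordinate.

The good jobs of a phase fit together. The coordinate of a good job carries at most $1-\varepsilon_k+(R-1)\varepsilon_k/R\le1$. Any other coordinate carries at most $2R\varepsilon_k\le1$.

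Every job of phase $k$ conflicts with all jobs of later phases, because all their coordinates exceed $\varepsilon_k$. Hence $2\le\mathrm{OPT}\le R2^w\le2\Lambda$, and $u_0=2$ is valid. A job that is not good also conflicts with all later jobs of its own phase.

Each admission therefore prevents all further admissions with probability at least $1/2$. So $\mathbb E[G]\le2$, and (4) proves part 1.

**Part 2.** Let $m\ge2$, and put
$$w=m\lceil\log m\rceil,\qquad q=2wm,\qquad H=4q^m,\qquad T=H2^{w+m},\qquad\Lambda=TH .$$
Machines have unit capacity. All jobs arrive in slot 1, with $\gamma=1$ and $\alpha=\beta=1/2$. One unit thus fills one machine.

*Jobs.* Put $\varepsilon=1/(2T)$. A job of *class* $j\in\{1,\dots,m\}$ with deadline $d$ has
$$F=H-2q^j,\qquad\sigma^{\rm ex}=1,\qquad\sigma^{\rm in}=F-\varepsilon,\qquad V=(F-\varepsilon)d+\varepsilon .$$
Its utility is constant up to slot $d$ and zero afterwards. Note that $\sigma^{\rm in}/\sigma^{\rm ex}<H$.

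Since $V>Fd-1$, an on-time schedule cannot have a slot of rate at most $F-1$ among slots $1,\dots,d$. Each of these slots therefore uses one local unit or all $F$ units. At least one slot must use $F$ units, and one such slot suffices. In that slot only $2q^j$ capacity remains. Consequently:

$(\ast)$ If a class-$j$ job is on time, at most $2q^j$ other on-time jobs have later deadlines.

*Input.* Divide time into $2^w$ regions, and each region into $2^m$ cells of $H$ slots. Choose the regions of the phases by random binary search on $2^w-1$ of the regions. Each phase uses the middle remaining region. A fresh bit, drawn after the phase, keeps the earlier or the later half.

Within a phase, choose cells for batches $j=1,\dots,m$ in the same way. Batch $j$ of phase $k$ has $q^j$ class-$j$ jobs, each of value $2^k/q^j$, with distinct deadlines in its cell. The batch is good if its bit keeps the earlier half.

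Among the good batches of a phase, later cells have smaller classes. Run each of their jobs locally before its deadline and with $F$ units at its deadline. At that time, a class-$j$ job shares the cluster with fewer than $q^j+\dots+q\le2q^j$ local units. So these batches fit together. Any single batch fits for the same reason. Hence $2\le\mathrm{OPT}\le m2^{w+1}\le2\Lambda$, and $u_0=2$ is valid.

*The algorithm's gain.* Say that the algorithm *takes* a class-$j$ batch if it schedules more than $2q^{j-1}$ of its jobs on time. Batches that are not taken contribute at most $2wm/q=1$ to $G$. By $(\ast)$, at most $2q^j+1$ class-$j$ jobs are on time in total. Thus $G\le1+3Z$, where $Z$ is the number of distinct classes taken. Also by $(\ast)$, the classes of the taken batches are non-increasing along the time axis.

Call a phase *productive* if it takes a class not taken before. After any taken batch, with probability $1/2$ all remaining batches of the phase lie in later cells. They have larger classes, so none of them can be taken. Given that a phase becomes productive, it therefore adds at most two classes in expectation.

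Let $\mathcal C$ be the set of classes that are not yet taken and that the ordering rule still permits in the remaining regions. This set only shrinks. A productive phase takes some $j\in\mathcal C$. Its region bit then confines $\mathcal C$ to the classes below $j$ or to those above $j$. With probability at least $1/2$, this at least halves $|\mathcal C|+1$.

There can be at most $\log(m+1)$ such halvings. The expected number of productive phases is thus at most $2\log(m+1)$, and $\mathbb E[G]\le1+12\log(m+1)$. By (4), the ratio is $\Omega(m^2)$. Since $\log\Lambda=\Theta(m\log m)$, part 2 follows. ∎

## Appendix E: Proof of Proposition 8

Fix $\varepsilon\in(0,1)$, and put
$$\nu=\frac{\ln(1+\Lambda THR/\varepsilon)}{1-\eta},\qquad\nu'=\frac{\exp(\nu\eta)-1}{\eta}\ge1,\qquad p_0=\frac{\varepsilon u_0}{THR}.$$
Use vector loads and initial prices $p_0$. For each job, find a schedule that maximizes utility minus the price of its true loads, and admit it if this difference is positive. Then update $p\leftarrow p(1+\nu'x)$. Stop admitting once the total utility $A$ satisfies $\nu'A\ge\Lambda u_0$.

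By convexity, $1+\nu'x\ge\exp(\nu x)$ on $[0,\eta]$. The total price increase is at most $\nu'A$. Before any admission, each load $z$ therefore satisfies $p_0\exp(\nu z)<p_0+\Lambda u_0$. This gives $z<1-\eta$, so the new schedule fits.

If the algorithm stops, then $\mathrm{OPT}\le\nu'A$. Otherwise, let $P\le A$ be the total cost paid. Pricing the optimum at the final prices gives
$$\mathrm{OPT}\le(A-P)+\varepsilon u_0+\nu'P\le\nu'A+\varepsilon\,\mathrm{OPT}.$$
The ratio is at most $\nu'/(1-\varepsilon)$. Taking $\varepsilon=1/\ln\Lambda$ proves the claim. ∎
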